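# No Estimator Is Everywhere Fisher Efficient in Independent Component Analysis with More Sources than Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In independent component analysis (ICA) with as many sources as sensors, one can attain the information bound computed by projecting out the scores of the unknown source densities. We show that this fails as soon as there is one more source. The result applies to every mixing matrix of full row rank with pairwise noncollinear columns and more columns than rows. It therefore covers ICA with independent sensor noises of unknown laws, and errors-in-variables regression with unknown error laws. Near any normal mixture sources, we construct a curve of positive, smooth, sub-Gaussian source densities on which the bound for one coordinate of the mixing matrix is arbitrarily small. The observed laws along the curve nevertheless form a regular parametric model with bounded Fisher information. Hence every estimator misses the bound by a prescribed factor, for infinitely many sample sizes, at almost every point of the curve. With two sensors, the same loss occurs for strongly log-concave sources whose log-densities are close to Gaussian ones in any fixed number of derivatives.

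**Keywords:** Information Bound, Efficient Score, Semiparametric Model, Noisy ICA, Overcomplete ICA, Errors in Variables, Characteristic Function

## 1. Introduction

In independent component analysis one observes $n$ independent copies of

$$X=AS, \tag{1}$$

where $A$ is an unknown $m\times k$ matrix and the sources $S_1,\dots,S_k$ are independent, with unknown densities $r_1,\dots,r_k$. The classical case is $k=m$. Three common problems have $k>m$:

- overcomplete ICA;
- ICA with an independent noise of unknown law on each sensor, where $A=(\Lambda,I)$;
- fitting a line when both variables are measured with error, where $m=2$ and $k=3$ (Reiersøl 1950).

If no source is Gaussian and no two columns are collinear, $A$ is still identifiable up to the order and scale of its columns (Kagan, Linnik & Rao 1973, Eriksson & Koivunen 2004; see also Wang & Seigal 2024).

The usual benchmark for such a model goes back to Stein (1956) and Begun, Hall, Huang & Wellner (1983). One perturbs each density to $r_j(1+\tau h_j)$, projects the score for $A$ off the resulting nuisance scores, and inverts the variance of what is left. An estimator that is asymptotically normal with this variance is called Fisher efficient. The general theory is in Bickel, Klaassen, Ritov & Wellner (1993) and van der Vaart (1998, Chapter 25).

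Earlier work on (1) falls into two groups. The first attains the benchmark in special cases. For $k=m$, the efficient score was found by Amari & Cardoso (1997). Chen & Bickel (2003, 2006) built efficient estimators from a characteristic function starting value, and Starck (2025) obtains efficiency by weighting characteristic function equations optimally. For errors in variables with *normal* errors, efficient estimators were given by Bickel & Ritov (1987).

The second group gives $\sqrt n$-consistent estimators in noisy models without attaining the benchmark, for example Spiegelman (1979), Bonhomme & Robin (2009) and Ben-Moshe (2020). Chen & Bickel (2003) close by observing that their starting estimator extends to noisy ICA, and by asking for efficient estimators under weaker conditions. It is natural to expect that a one-step correction will then reach the bound for $k>m$, at least for smooth sources with light tails.

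Here we show that no procedure does so at all such sources. For every $A$ of rank $m<k$ with pairwise noncollinear columns, the bound can be too small by an arbitrary factor. The source densities for which this happens are positive, infinitely differentiable and sub-Gaussian, and they are dense in $L^1$.

The closest earlier result is that of Ritov & Bickel (1990). They gave two problems, one of them the estimation of $\int r^2$, in which the information bound is finite but no polynomial rate can be attained throughout the model. For $\int r^2$, Hölder smoothness above $1/4$ restores the bound (Bickel & Ritov 1988). The failure found here is of another kind. It occurs where simple $\sqrt n$-consistent estimators exist, and for $m=2$ no bound on finitely many derivatives removes it. Its cause is that the law of $X$ can move smoothly while the source densities move like a Weierstrass function.

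Several ingredients of the construction are borrowed. Oscillations hidden by convolution are standard in deconvolution lower bounds (Fan 1991). Signed measures that annihilate functions of given linear forms belong to the theory of ridge functions (Pinkus 2015). The encoding of linear configurations by simplices comes from additive combinatorics (Ruzsa & Szemerédi 1978, Frankl & Rödl 2002). Summable cycles that are not limits of finite cycles appear in $\ell^1$-homology (Allcock & Gersten 1999).

Section 2 defines the bound and states the theorems. Section 3 constructs the sources, and Section 4 discusses errors in variables and noisy ICA. Appendices A, B and C contain the technical proofs.

Throughout, $a_j$ is the $j$th column of $A$, the unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $i=\sqrt{-1}$. We write $\psi_j$ for the characteristic function of $S_j$ and $\psi(u)=\prod_j\psi_j(a_j^Tu)$ for that of $AS$. Where $\psi_j\ne0$, we put $\lambda_j=\psi_j'/\psi_j$.

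## 2. The information bound and its failure

We work with a matrix in the following form.

**Condition (A).** We have $k>m\ge2$, no two columns of $A$ are collinear, $a_{11}a_{21}\neq0$, and $e_1,\dots,e_m$ occur among $a_2,\dots,a_k$.

Every matrix of rank $m<k$ with pairwise noncollinear columns can be put in this form. Choose $m$ independent columns as a basis of $\mathbb R^m$. Any other column then has at least two nonzero coordinates, and we relabel. This is only a choice of coordinates; no column is assumed known.

The parameter of interest is

$$\nu(A)=\log|a_{21}/a_{11}|.$$

It is a smooth function of the direction of $a_1$, so an efficient estimator of the column directions would give an efficient estimator of $\nu$. Nearby matrices have their columns labelled by proximity to those of $A$. The locations and scales of the sources are left free.

Let $\mathcal R$ be the class of positive $C^\infty$ densities $r$ such that, for some $c,C>0$,

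$$r(s)\le Ce^{-cs^2},\qquad |r'(s)/r(s)|\le C(1+|s|).$$

Let $r=(r_1,\dots,r_k)\in\mathcal R^k$ and $\phi(s)=(-r_j'(s_j)/r_j(s_j))_{j\le k}$. Let $b$ be an $m\times k$ matrix and $A^+$ a right inverse of $A$. Since $A+\tau b=A(I+\tau A^+b)$, the score for $A$ in the direction $b$ is the conditional expectation of the score of a square model:

$$\dot\ell_b=E\big[\phi(S)^TA^+bS-\operatorname{tr}(A^+b)\,\big|\,X\big].$$

Integration by parts gives, whenever $\psi(u)\ne0$,

$$\frac{E[\dot\ell_b\,e^{iu^TX}]}{\psi(u)}=\sum_{j=1}^k(u^Tb_j)\,\lambda_j(a_j^Tu). \tag{2}$$

If the source densities also move, with mean zero scores $h_j\in L^2(r_j)$, the score of $X$ is

$$\dot\ell_{b,h}=\dot\ell_b+\sum_{j=1}^kE[h_j(S_j)\mid X].$$

The derivative of $\nu$ in the direction $b$ is $\dot\nu(b)=b_{21}/a_{21}-b_{11}/a_{11}$.

**Definition 1** *The information bound for $\nu$ is*

$$V(A,r)=\sup_{b,h}\frac{\dot\nu(b)^2}{E\,\dot\ell_{b,h}^{\,2}},\qquad\text{with }0/0=0.$$

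*An estimator $\hat\nu_n$ is Fisher efficient at $(A,r)$ if $\sqrt n(\hat\nu_n-\nu(A))$ converges in law to $N(0,V(A,r))$.*

Thus $V$ is the supremum of the Cramér–Rao bounds over submodels in which $A$ and the source densities vary smoothly. When the efficient information matrix $I_e$ is nonsingular, $V$ is the usual $\dot\nu^TI_e^{-1}\dot\nu$. We do not require $\hat\nu_n$ to be regular.

Our lower bounds move only the gain of the second sensor. Put

$$A_\theta=\operatorname{diag}(1,e^\theta,1,\dots,1)\,A.$$

Then $\nu(A_\theta)=\nu(A)+\theta$. Applying the same diagonal matrix to $X$ and to $b$ shows that

$$V(A_\theta,r)=V(A,r). \tag{3}$$

**Definition 2** *Let $\Theta$ be a compact interval with $0$ in its interior. A family $r_\theta\in\mathcal R^k$, $\theta\in\Theta$, is a regular curve if the law $P_\theta$ of $A_\theta S$, with $S_j\sim r_{j,\theta}$, has a positive density $p_\theta(x)$ that is continuously differentiable in $\theta$, and its Fisher information $J(\theta)$ is finite and continuous.*

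The family $\{P_\theta\}$ is then differentiable in quadratic mean (van der Vaart 1998, Lemma 7.6). If the source densities also depended smoothly on $\theta$, we would have $J(\theta)V(A_\theta,r_\theta)\ge1$. The next two theorems make this product arbitrarily small.

**Theorem 3 (Failure near any normal mixtures)** *Let $A$ satisfy (A), and let $\bar r_1,\dots,\bar r_k$ be finite mixtures of normal densities. Let $\bar J$ be the Fisher information for $\theta$ in $X=A_\theta S$ when the sources are known to have these densities. For every $\epsilon>0$ there is a regular curve on $\Theta=[-1,1]$ such that, for all $\theta$ and $j$,*

$$\sup_s\Big|\frac{r_{j,\theta}(s)}{\bar r_j(s)}-1\Big|\le\epsilon,\qquad J(\theta)\le\bar J+\epsilon,\qquad V(A_\theta,r_\theta)\le\epsilon.$$

*If no $\bar r_j$ is Gaussian, then no $r_{j,\theta}$ is Gaussian.*

**Theorem 4 (Failure under smoothness and log-concavity)** *Let $A$ satisfy (A) with $m=2$. There are an interval $\Theta$ and centered normal densities $\bar r_{j,\theta}$, with variances in $[\frac12,2]$, for which the following holds. For every integer $\rho\ge2$ and every $\epsilon\in(0,\frac14)$, there are a regular curve of non-Gaussian densities and a number $J^*>0$ such that, for all $\theta$ and $j$,*

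$$\max_{0\le d\le\rho}\ \sup_s\Big|\partial_s^d\log\frac{r_{j,\theta}(s)}{\bar r_{j,\theta}(s)}\Big|\le\epsilon,\qquad J(\theta)\le J^*,\qquad V(A_\theta,r_\theta)\le\frac{\epsilon}{J^*}.$$

*In particular, $(\log r_{j,\theta})''\le-\frac14$.*

Both theorems are proved at the end of Section 3. They have the following consequence.

**Theorem 5 (Unattainability)** *Let $A$ satisfy (A) and let $L>0$. Take a curve from Theorem 3, or from Theorem 4 if $m=2$, with $\epsilon$ small enough. Then for every sequence of estimators $\hat\nu_n$, and for Lebesgue almost every $\theta\in\Theta$,*

$$\limsup_{n\to\infty}P_\theta\Big(\sqrt n\,|\hat\nu_n-\nu(A_\theta)|\ge L\sqrt{V(A_\theta,r_\theta)}\Big)\ge\frac14. \tag{4}$$

*In particular, no estimator is Fisher efficient at all matrices near $A$ and all non-Gaussian source densities in $\mathcal R$.*

**Proof** For small $\epsilon$, either theorem gives a number $J^*>0$ with $J\le J^*$ and $V\le1/(4L^2J^*)$ on $\Theta$. Put $\Delta=(nJ^*)^{-1/2}$. Integrating $\partial_\theta\sqrt{p_\theta}$ gives

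$$\big\|\sqrt{p_{\theta+\Delta}}-\sqrt{p_\theta}\big\|_2\le\tfrac12\Delta\sqrt{J^*}.$$

The total variation distance between the $n$-fold products is at most $\sqrt n$ times this quantity, hence at most $\frac12$.

Let $\Pi_n(\theta)=P_\theta(|\hat\nu_n-\nu(A_\theta)|<\Delta/2)$. The events for $\theta$ and $\theta+\Delta$ are disjoint, so $\Pi_n(\theta)+\Pi_n(\theta+\Delta)\le\frac32$. Integrating over any subinterval $I$ of $\Theta$ and using Fatou's lemma, we get $\int_I\liminf_n\Pi_n\le\frac34|I|$. Hence $\liminf_n\Pi_n\le\frac34$ almost everywhere. Since $\sqrt n\Delta/2\ge L\sqrt V$, this proves (4).

For the last assertion take non-Gaussian $\bar r_j$ and $L=2$. At a point of Fisher efficiency, the probability in (4) would converge to $P(|N(0,1)|\ge2)<\frac14$. ■

**Remark 1:** (i) The estimator in Theorem 5 may know the whole curve, so that only $\theta$ is unknown to it. The bound $V$ treats every entry of $A$ and every source density as unknown. If some entries are known, the bound can only decrease, so (4) holds for the bound of any such model that contains the curve. (ii) Finite normal mixtures are dense in $L^1$. Hence, for each estimator, the source densities at which it misses the bound by the factor $L$, at matrices arbitrarily near $A$, are dense in $L^1$.

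## 3. Construction of unfavorable sources

We add to the source densities small oscillations of high frequency. Most products of these oscillations are smoothed away by the mixing. The surviving products will be indexed by the top-dimensional simplices of a simplicial complex.

Let $U$ be the plane spanned by $e_1$ and $e_2$. Call source $j$ *active* if $(a_{1j},a_{2j})\ne0$, and let $\kappa$ be the number of active sources. The nonzero vectors $(a_{1j},a_{2j})$ span $q$ distinct lines, and $q\ge3$ by (A). Number these lines $1,\dots,q$. The *color* $l(j)$ of an active source is the number of its line.

Let $w_l\in U$ be a unit vector orthogonal to line $l$. For active $j$, we have $a_j^Tw_l=0$ exactly when $l=l(j)$.

Consider a complex whose vertices $x$ have colors $l(x)\in\{1,\dots,q\}$, with adjacent vertices colored differently. A *cell* is a simplex with $q$ vertices, and a *wall* is a simplex with $q-1$ vertices. The *type* of a wall is its missing color. We write $T^l$ for the wall of type $l$ of a cell $T$. Each vertex will also have a *level* $N(x)\in\{1,2,\dots\}$, and the level of a simplex is the largest level of its vertices.

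**Lemma 6 (A doubling complex)** *For every $q\ge3$ there is such a complex with the following properties.*

*(i) Every set of pairwise adjacent vertices is a simplex.*

*(ii) Each level has at most $C$ vertices, and the levels of adjacent vertices differ by at most one.*

*(iii) There are weights $\mu_T=\pm2^{1-N(T)}$ on the cells such that $\sum_{T\supset F}\mu_T=0$ for every wall $F$.*

*(iv) If real numbers $y_T$ vanish on all cells of level greater than one, there are real numbers $\varphi_F$ on the walls such that*

$$\sum_{F\subset T}\varphi_F=y_T\ \text{ for every cell }T,\qquad|\varphi_F|\le C2^{N(F)}\max_T|y_T|.$$

*(v) Some wall $F^*$, whose type may be prescribed in advance, lies in exactly two cells $T^+$ and $T^-$. They have level one, and $\mu_{T^\pm}=\pm1$.*

**Proof** See Appendix A. ■

Take one copy $K_j$ of this complex for each active source $j$, with distinguished wall $F_j^*$ of type $l(j)$. From now on, vertices, walls and cells are those of the disjoint union of the copies.

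Given numbers $t_x$ on the vertices and a large number $\Omega$, define

$$u_T=\Omega\sum_{x\in T}t_xw_{l(x)},\qquad\omega_{jF}=\Omega\sum_{x\in F}t_x\,a_j^Tw_{l(x)},$$

where $j$ is active and $F$ has type $l(j)$. Then

$$a_j^Tu_T=\omega_{jF}\quad\text{for }F=T^{l(j)},\qquad a_j^Tu_T=0\quad\text{for inactive }j. \tag{5}$$

A *word* chooses, for each active $j$, either nothing or a sign $\varepsilon_j=\pm1$ and a wall $F_j$ of type $l(j)$. Its level is the largest level of a chosen wall. Its frequency is the vector $\omega\in\mathbb R^k$ with $\omega_j=\varepsilon_j\omega_{jF_j}$ where a choice is made, and $\omega_j=0$ elsewhere.

A word is *resonant* if there is a cell $T$ such that every active $j$ chooses $T^{l(j)}$, all with the same sign. Its frequency is then $\pm A^Tu_T$, which lies in the row space $H=A^T\mathbb R^m$.

**Lemma 7 (Separation of frequencies)** *There are distinct numbers $0\le t_x\le CN(x)^{k+2}$, not depending on $\Omega$, with the following properties.*

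*(i) Every nonempty, nonresonant word of level $N$ has $\operatorname{dist}(\omega,H)\ge\Omega N$.*

*(ii) Each $\omega_{jF}$ is at distance at least $\Omega N(F)$ from $0$, from $-\omega_{jF}$, and from $\pm\omega_{jF'}$ for every other wall $F'$ of type $l(j)$.*

**Proof** See Appendix A. ■

Part (i) is where $k>m$ is essential. For a nonsingular square matrix, $H$ is the whole space.

We now define the sources. Let $\bar r_{j,\theta}$, $\theta\in\Theta$, be finite normal mixtures with fixed weights and means, whose component variances are smooth positive functions of $\theta$. Let $\bar J(\theta)$ be the Fisher information of the corresponding family of laws of $A_\theta S$. Let $g_\sigma$ be the $N(0,\sigma^2)$ density.

Each oscillation has a center, an amplitude and a phase speed.

- The *center* $s_{jF}$ is $1$ if $F=F_j^*$, and $0$ otherwise.
- The *amplitude* is $\alpha_F=\gamma\,2^{-N(F)/(2k)}$, where $\gamma>0$ is small.
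- To define the *phase speed*, put
$$\bar z_T=\sum_{j\text{ active}}a_{2j}\,s_{jT^{l(j)}},\qquad y_T=-(e_2^Tu_T)\,\bar z_T. \tag{6}$$
These numbers vanish above level one. Take $\varphi_F$ from Lemma 6(iv), applied to each copy, so that $|\varphi_F|\le C\Omega2^{N(F)}$. The speed $\varphi_{jF}$ is $\varphi_F$ divided by the number of sources of color $l(j)$.

For active $j$, set

$$\tilde r_{j,\theta}(s)=\bar r_{j,\theta}(s)+2\sum_{F\text{ of type }l(j)}\alpha_F\,g_\sigma(s-s_{jF})\cos(\omega_{jF}s-\theta\varphi_{jF}). \tag{7}$$

For inactive $j$, set $\tilde r_{j,\theta}=\bar r_{j,\theta}$. Finally, let $r_{j,\theta}=\tilde r_{j,\theta}/\int\tilde r_{j,\theta}$.

**Proposition 8** *There are constants $C_0,\sigma_0>0$, depending only on $A$ and the family $\bar r_\theta$, for which the following holds. Fix $\sigma\in(0,\sigma_0]$ and $\gamma_0,\eta>0$. Put $\gamma=\gamma_0\Omega^{-\eta}$ and $\delta=\gamma^\kappa\Omega$. For all large $\Omega$, the family $r_\theta$ is a regular curve and its active sources are non-Gaussian. Moreover, uniformly in $\theta$ as $\Omega\to\infty$:*

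*(a) $\sup_s|\partial_s^d(r_{j,\theta}/\bar r_{j,\theta}-1)|=O(\gamma\Omega^d)$ for each $d\ge0$;*

*(b) $\sqrt{J(\theta)}\le(1+o(1))\sqrt{\bar J(\theta)}+C_0\delta$;*

*(c) $\sqrt{V(A_\theta,r_\theta)}\le C_0\sigma/\delta$.*

**Proof** Regularity, (a) and (b) are proved in Appendix B. Non-Gaussianity and (c) are proved in Appendix C. ■

**Proof of Theorem 3** Take $\bar r_{j,\theta}=\bar r_j$, so that $\bar J(\theta)=\bar J$. Fix $\delta>0$ with $(\sqrt{\bar J}+C_0\delta)^2<\bar J+\epsilon$. Then fix $\sigma\le\sigma_0$ with $C_0\sigma/\delta\le\sqrt\epsilon$. Apply Proposition 8 with $\gamma=(\delta/\Omega)^{1/\kappa}$ and $\Omega$ large. ■

**Proof of Theorem 4** The matrices $a_1a_1^T$, $e_1e_1^T$ and $e_2e_2^T$ span the symmetric $2\times2$ matrices. Hence there are smooth functions $v_j(\theta)$ with $v_j(0)=1$ and

$$A_\theta\operatorname{diag}(v(\theta))A_\theta^T=AA^T.$$

Choose $\Theta$ so that every $v_j$ stays in $[\frac12,2]$, and let $\bar r_{j,\theta}$ be the $N(0,v_j(\theta))$ density. With these sources the observed law does not depend on $\theta$, so $\bar J(\theta)=0$.

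Fix $\sigma\le\sigma_0$ with $C_0^4\sigma^2\le\epsilon$. Apply Proposition 8 with $\gamma=\Omega^{-\rho-1}$, and put $J^*=C_0^2\delta^2$. Parts (b) and (c) give the bounds on $J$ and $V$. By (a), the function $r_{j,\theta}/\bar r_{j,\theta}-1$ and its first $\rho$ derivatives are $O(1/\Omega)$. The same is therefore true of $\log(r_{j,\theta}/\bar r_{j,\theta})$. ■

**Remark 2:** The mechanism is a double sum whose order cannot be exchanged. At the frequency $u_T$, the data reveal the sum of the phases on the walls of $T$. For bounded phase speeds, Lemma 6(iii) gives

$$\sum_T\mu_T\sum_{F\subset T}\varphi_F=\sum_F\varphi_F\sum_{T\supset F}\mu_T=0.$$

The efficient score calculation accordingly treats this weighted sum of observed phases as free of the nuisance parameters, and counts its response to $\theta$ as information. With speeds of order $2^N$, the left side need not vanish. The choice (6) uses this freedom to cancel the response.

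## 4. Errors in variables and noisy ICA

The smallest case of (A) is

$$X_1=S_1+S_2,\qquad X_2=\beta S_1+S_3,\qquad\beta\ne0,$$

with $\nu=\log|\beta|$. Changing the gain of the second sensor multiplies $\beta$ by $e^\theta$ and rescales the error $S_3$, so our curves stay in this model. By Theorem 5 and Remark 1(i), no estimator of the slope is Fisher efficient at all non-Gaussian densities in $\mathcal R$. By Theorem 4, this remains true if all three densities are required to be strongly log-concave.

The failure is not due to a lack of identifiability. The slope is identified because $S_1$ is not Gaussian. The characteristic functions are entire, so the three densities are also identified up to location (Kotlarski 1967, Evdokimov & White 2012).

Nor is it due to a slow rate. In Theorem 3, take $\bar r_1$ with nonzero third cumulant. The classical moment estimator (Geary 1942) is the sample version of

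$$\beta=\frac{\operatorname{cum}(X_1,X_2,X_2)}{\operatorname{cum}(X_1,X_1,X_2)}.$$

For small $\epsilon$ it is $\sqrt n$-consistent and asymptotically normal at every point of the curve. Its asymptotic variance depends continuously on the first six moments, so it stays bounded as $\epsilon\to0$.

Theorems 3 and 5 apply in the same way to noisy ICA, where $A=(\Lambda,I)$ has pairwise noncollinear columns and the noise laws are unknown. A change of gain rescales one row of $\Lambda$ and one noise variable, so it preserves the form of the model.

## 5. Conclusion

The efficiency theorem of Chen & Bickel (2003) does not extend to any mixing matrix of full row rank with pairwise noncollinear columns and $k>m$. Projecting out the scores of the source densities can overstate the available information by an arbitrary factor, at positive, smooth, sub-Gaussian densities.

The result concerns the bound of Definition 1, which is the one given by the efficient score. Our curves are themselves regular submodels of the family of observed laws. A bound defined abstractly from all such submodels is therefore larger than $V$ at these points, and we make no claim about its attainability. We also do not claim that the failure is typical, or that it occurs at familiar densities such as the logistic. The construction moves phases, so it leaves open the case of sources known to be symmetric.

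## Appendix A

**Proof of Lemma 6** Put $D=q-1\ge2$. Let $\Sigma_1,\Sigma_2,\dots$ be disjoint oriented copies of the boundary of a $D$-simplex. Let $Q_1$ be a $D$-simplex with boundary $\Sigma_1$.

Take a triangulated oriented $D$-sphere that has three $D$-simplices at mutual graph distance at least three, and delete their interiors. What remains is a connected oriented manifold with three boundary spheres. For each $N\ge2$, take a copy $Q_N$ of it. Glue two of its boundary spheres to $\Sigma_{N-1}$ and the third to $\Sigma_N$, by simplicial isomorphisms. The distance condition ensures that the result is a simplicial complex.

Exchanging two vertices reverses the orientation of a boundary sphere. We can therefore glue so that, as chains,

$$\partial Q_1=\Sigma_1,\qquad\partial Q_N=\Sigma_N-2\Sigma_{N-1}\quad(N\ge2). \tag{8}$$

Our complex is the barycentric subdivision of this one. Its vertices are the old simplices, and its simplices are the families of old simplices that are totally ordered by inclusion. This gives (i). Color each vertex by one plus the dimension of the old simplex, and let its level be the least $N$ such that it lies in $Q_N$. The vertices of $Q_N$ have level $N-1$ or $N$, which gives (ii). Each cell lies in exactly one $Q_N$ and has level $N$.

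Orient every simplex by increasing color, so that $\partial T=\sum_l(-1)^{l-1}T^l$. Define $\mu_T$ by writing the subdivided chain $\sum_N2^{1-N}Q_N$ as $\sum_T\mu_TT$. By (8), its boundary telescopes to zero. The coefficient in that boundary of a wall $F$ of type $l$ is $(-1)^{l-1}\sum_{T\supset F}\mu_T$. This proves (iii).

For (iv), regard $y$ as a cochain and put $Y=y(Q_1)$. We seek a cochain $\chi$ on the walls with $\chi(\partial T)=y_T$ for all $T$. Then $\varphi_F=(-1)^{l-1}\chi(F)$, for $F$ of type $l$, is the required solution.

On $\Sigma_N$, let $\chi$ vanish except on one wall, with $\chi(\Sigma_N)=2^{N-1}Y$. By (8),

$$\chi(\partial Q_N)=y(Q_N)\quad\text{for every }N. \tag{9}$$

The cells of $Q_N$ are connected through its interior walls. Choose a spanning tree of this adjacency graph, and set $\chi=0$ on the interior walls outside the tree. Working from the leaves to the root, use the wall joining each cell to its parent to satisfy the equation for that cell. The equation at the root then follows from (9). Each $Q_N$ has a bounded number of cells, so the values obtained are at most $C2^N\max|y_T|$ in absolute value.

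Finally, a wall of type 1 in $Q_1$ contains the barycenter of $Q_1$. It is therefore interior to $Q_1$ and lies in exactly two cells, whose weights are $+1$ and $-1$ by (iii). Renaming the colors gives any other type, which proves (v). ■

**Proof of Lemma 7** Fix a word, and put $\varepsilon_j=0$ if source $j$ is inactive or chooses nothing. Its frequency is $\omega=\Omega\sum_xt_x\zeta_x$, where

$$(\zeta_x)_j=\varepsilon_j\,1\{x\in F_j\}\,a_j^Tw_{l(x)}.$$

Call a vertex $x$ *coherent* if $\zeta_x\in H$. Only finitely many vectors $\zeta_x$ are possible, so an incoherent vertex has $\operatorname{dist}(\zeta_x,H)\ge c>0$.

Suppose that $\zeta_x=A^Tu$. The coordinates belonging to the inactive columns $e_3,\dots,e_m$ show that $u\in U$. The coordinate of a source of color $l(x)$ then shows that $u$ is a multiple of $w_{l(x)}$. Hence, for coherent $x$,

$$\varepsilon_j1\{x\in F_j\}\text{ has the same value for all active }j\text{ with }l(j)\ne l(x). \tag{10}$$

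*Claim: a nonempty, nonresonant word of level $N$ has an incoherent vertex of level at least $N-2$.*

Suppose that all vertices of level at least $N-2$ are coherent. Choose $j$ with $N(F_j)=N$. The vertices of $F_j$ have level at least $N-1$, so (10) applies to them. They carry $q-1\ge2$ colors. Thus every active $j'$ has $\varepsilon_{j'}=\varepsilon_j$, and $F_{j'}$ contains every vertex of $F_j$ whose color is not $l(j')$.

Now take an active $j'$ with $l(j')\ne l(j)$, and let $x'$ be the vertex of color $l(j)$ in $F_{j'}$. It is adjacent to a vertex of $F_j$, so its level is at least $N-2$. By (10), it belongs to every chosen wall whose type is not $l(j)$.

Put $T=F_j\cup\{x'\}$. Every chosen wall is $T$ with one color removed, and all $q\ge3$ types occur. The vertices of $T$ are therefore pairwise adjacent, and $T$ is a cell by Lemma 6(i). So the word is resonant, a contradiction. This proves the claim.

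Choose the $t_x$ independently and uniformly on $[0,RN(x)^{k+2}]$. Consider a nonempty, nonresonant word of level $N$, and let $x$ be the vertex given by the claim, so that $N(x)\ge N/3$. Given the other variables, the values of $t_x$ that violate (i) form an interval of length at most $2N/c$. The probability of a violation is thus at most $CR^{-1}N^{-k-1}$. There are at most $CN^{k-1}$ words of level $N$.

For (ii), it suffices to bound from below $|\omega_{jF}|$ and $|\omega_{jF}\pm\omega_{jF'}|$, where $F'\ne F$ and $N(F')\le N(F)=N$. There are at most $CN$ such expressions. Each involves a vertex of $F$ (outside $F'$, in the second case) whose coefficient is at least $c\Omega$ in absolute value. That vertex has level at least $N-1$, so the same probability bound applies.

The total probability of a violation is at most $CR^{-1}\sum_NN^{-2}$, which is less than one for large $R$. The $t_x$ are almost surely distinct. ■

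## Appendix B

This appendix proves regularity and parts (a) and (b) of Proposition 8. Here and in Appendix C, the constants $c$ and $C$ depend only on $A$ and the family $\bar r_\theta$, while $C_\sigma$ may also depend on $\sigma$. The symbols $O$ and $o$ refer to $\Omega\to\infty$ with $\sigma,\gamma_0,\eta$ fixed. All bounds are uniform in $\theta$, which we often omit.

**Proof of (a)** Choose $\sigma_0$ so that $2\sigma_0^2$ is less than every component variance of every $\bar r_{j,\theta}$. Then

$$g_{\sigma_0}(s-s_0)\le C\,\bar r_j(s),\qquad s_0\in\{0,1\}. \tag{11}$$

For $\sigma\le\sigma_0$, the ratio $g_\sigma(s-s_0)/\bar r_j(s)$ has Gaussian decay. Each of its derivatives is bounded by a polynomial times the ratio itself, and so is bounded.

We have $|\omega_{jF}|\le C\Omega N(F)^{k+2}$, and $\alpha_F/\gamma$ decays geometrically in $N(F)$. The series (7), divided by $\bar r_j$, can therefore be differentiated in $s$ term by term. This gives (a) for $\tilde r_j$. In particular $\int\tilde r_j=1+O(\gamma)$, so (a) also holds for $r_j$. For large $\Omega$, the ratio $r_j/\bar r_j$ lies in $[\frac12,2]$ and has a bounded derivative. Hence $r_j\in\mathcal R$. ■

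**Proof of regularity and (b)** Let $\bar G_\theta(z)$ and $\tilde G_\theta(z)$ be the densities of the images of $\prod_j\bar r_{j,\theta}$ and $\prod_j\tilde r_{j,\theta}$ under the fixed map $s\mapsto z=As$. By the preceding proof,

$$\tilde G=(1+O(\gamma))\,\bar G\quad\text{uniformly in }z. \tag{12}$$

Up to normalization, $p_\theta(x)$ equals $e^{-\theta}\tilde G_\theta(x_1,e^{-\theta}x_2,x_3,\dots,x_m)$. Differentiating this expression in $\theta$ amounts to applying to $\tilde G$ the operator

$$\mathcal D=\partial_\theta-z_2\partial_{z_2}-1.$$

Write $\|f\|_*^2=\int|f|^2/\bar G$. Then $\|\mathcal D\bar G\|_*^2=\bar J(\theta)$.

Write each cosine in (7) as a sum of two exponentials, and expand $\prod_j\tilde r_j$. There is one term for each word, and the series is absolutely dominated by a multiple of $\prod_j\bar r_j$. The empty word contributes $\bar G$.

*Nonresonant words.* Consider a nonempty word of level $N$, with frequency $\omega$ and total phase speed $\Phi=\sum_j\varepsilon_j\varphi_{jF_j}$. Its term is $e^{i\omega^Ts-i\theta\Phi}$, times an amplitude at most one, times a finite mixture of product normal densities. These normal densities come from a finite list and depend smoothly on $\theta$. Each has all variances at least $\sigma^2$ and is at most $C_\sigma\prod_j\bar r_j$.

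Let $S^\circ$ have one of these normal densities, and let $G^\circ\le C_\sigma\bar G$ be the density of $AS^\circ$. The image of the corresponding term has density

$$G^\circ(z)\exp\Big\{i\omega^TE[S^\circ\mid AS^\circ=z]-\tfrac12\operatorname{Var}(\omega^TS^\circ\mid AS^\circ)-i\theta\Phi\Big\}. \tag{13}$$

The conditional mean is affine in $z$, and

$$\operatorname{Var}(\omega^TS^\circ\mid AS^\circ)=\min_u\operatorname{Var}\big((\omega-A^Tu)^TS^\circ\big)\ge\sigma^2\operatorname{dist}(\omega,H)^2.$$

If the word is nonresonant, Lemma 7(i) shows that $\mathcal D$ applied to (13) is bounded in modulus by

$$C_\sigma(1+|z|^2)(1+|\omega|^2+|\Phi|)\,e^{-\sigma^2\Omega^2N^2/2}\,\bar G(z).$$

The sum of these bounds over all nonempty, nonresonant words is at most $(1+|z|^2)\bar G(z)$ times

$$C_\sigma\sum_{N\ge1}N^{k-1}\big(\Omega^2N^{2k+4}+\Omega2^N\big)e^{-\sigma^2\Omega^2N^2/2}. \tag{14}$$

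This tends to zero faster than any power of $\Omega$, so it is $o(\delta)$.

*Resonant words.* For a cell $T$, put $\alpha_T=\prod_{j\text{ active}}\alpha_{T^{l(j)}}$. Let $G_T$ be the density of $AS$ when each active source is $N(s_{jT^{l(j)}},\sigma^2)$ and each inactive source has density $\bar r_j$. By (5) and Lemma 6(iv), the two words belonging to $T$ contribute

$$\alpha_T\,e^{\pm i(u_T^Tz-\theta y_T)}\,G_T(z).$$

The large speeds $\varphi_F$ have cancelled, leaving only $y_T$. By (6), $\mathcal D$ maps this term to

$$\alpha_T\,e^{\pm i(u_T^Tz-\theta y_T)}\Big[\mp i\,(e_2^Tu_T)(z_2-\bar z_T)\,G_T(z)+\mathcal DG_T(z)\Big]. \tag{15}$$

As above, $|\mathcal DG_T|\le C_\sigma(1+|z|^2)\bar G$. For the first term in brackets we need the sharper bound

$$G_T\le C\sigma^{-2}\,\bar G. \tag{16}$$

To prove it, consider a normal component of $G_T$, with covariance matrix $\Gamma_\sigma$. All the unit vectors are columns of $A$, and $e_3,\dots,e_m$ are inactive. Hence $\Gamma_\sigma\ge\operatorname{diag}(\sigma^2,\sigma^2,c,\dots,c)$. Replacing $\sigma$ by $\sigma_0$ keeps the mean and increases the covariance. The component is therefore at most

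$$(\det\Gamma_{\sigma_0}/\det\Gamma_\sigma)^{1/2}\le C\sigma^{-2}$$

times its version with $\sigma_0$. By (11), the version of $G_T$ with $\sigma_0$ is at most $C\bar G$. This proves (16).

Under $G_T$, the coordinate $z_2$ has mean $\bar z_T$ and variance $\sigma^2\sum_ja_{2j}^2$. Together with (16), this gives $\|(z_2-\bar z_T)G_T\|_*\le C$. Also $\sum_T\alpha_T|u_T|\le C\delta$ and $\sum_T\alpha_T\le C\delta/\Omega$. Combining these bounds with (14) and (15), we obtain

$$\|\mathcal D\tilde G\|_*\le\sqrt{\bar J(\theta)}+C\delta+C_\sigma\delta/\Omega+o(\delta). \tag{17}$$

For fixed $\sigma$ and $\Omega$, each differentiated term is bounded by $(1+|z|^2)\bar G(z)$ times a constant that does not depend on $\theta$, and these constants are summable. This justifies the termwise differentiation. Since $\bar G$ has Gaussian tails uniformly in $\theta$, dominated convergence shows that the normalizing constant is continuously differentiable and that $J$ is finite and continuous. So $r_\theta$ is a regular curve.

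Finally, $J$ is the variance of $\mathcal D\tilde G/\tilde G$ under the normalized density. It is at most the second moment, which by (12) is $(1+o(1))\|\mathcal D\tilde G\|_*^2$. Part (b) now follows from (17). ■

## Appendix C

**Proof of Proposition 8(c)** By (3), we may take $X=AS$ with source densities $r_\theta$. We construct functions that are orthogonal to all nuisance scores, have small norm, and are strongly correlated with the scores for $A$.

*Step 1: the characteristic functions near the chosen frequencies.* Let $j$ be active, let $F$ be a wall of type $l(j)$ and level $N$, and let $|t|\le|a_j|/\sigma$. The Fourier transform of (7) at $\omega_{jF}+t$ contains the term

$$\alpha_F\exp\{i\theta\varphi_{jF}+its_{jF}-\sigma^2t^2/2\},$$

whose modulus is at least $c\alpha_F$.

Every other term, including each component of $\bar r_j$, contributes a Gaussian function of the frequency. By Lemma 7(ii), its center is at distance at least $\Omega N/2$ from $\omega_{jF}+t$ when $\Omega$ is large. The coefficients of these terms are summable. Their total, and its derivative in $t$, are therefore at most $C_\sigma e^{-\sigma^2\Omega^2N^2/10}$ in modulus. This is $o(\alpha_F)$ uniformly in $F$. Hence, uniformly in $F$ and $t$,

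$$|\psi_j(\omega_{jF}+t)|\ge c\,\alpha_F,\qquad\lambda_j(\omega_{jF}+t)=is_{jF}-\sigma^2t+o(1). \tag{18}$$

Since $|\omega_{jF}|\ge\Omega N$ and $\alpha_F$ decays only geometrically in $N$, the first inequality shows that $r_j$ is not Gaussian.

Let $\mathbb D=\{\xi\in U:|\xi|\le1/\sigma\}$. By (5) and (18), and because $\kappa\le k$,

$$|\psi(u_T+\xi)|\ge c\,\gamma^\kappa2^{-N(T)/2},\qquad\xi\in\mathbb D. \tag{19}$$

*Step 2: functions orthogonal to the nuisance scores.* Fix an active source $j_0$. All sums over $T$ below run over the cells of the copy $K_{j_0}$. For every source $j$, and every function $\chi$ for which the series converges absolutely,

$$\sum_T\mu_T\,\chi(a_j^Tu_T)=0. \tag{20}$$

For active $j$, group the cells by their wall of type $l(j)$, and use (5) and Lemma 6(iii). Taking $\chi=1$ gives $\sum_T\mu_T=0$, which is (20) for inactive $j$. Taking $\chi(t)=t$ and the columns $e_1,e_2$ gives $\sum_T\mu_Tu_T=0$.

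Define

$$f(x)=\frac1{|\mathbb D|}\int_{\mathbb D}\sum_T\mu_T\,\frac{e^{i(u_T+\xi)^Tx}}{\psi(u_T+\xi)}\,d\xi.$$

By (19) and $|\mu_T|=2^{1-N(T)}$, the series converges absolutely and uniformly, so $f$ is bounded. Independence of the sources gives

$$\frac{E[e^{iu^TX}\mid S_j=s]}{\psi(u)}=\frac{e^{i(a_j^Tu)s}}{\psi_j(a_j^Tu)},$$

which depends on $u$ only through $a_j^Tu$. By (20), $E[f(X)\mid S_j]=0$ for every $j$. Therefore

$$E[f\,\dot\ell_{b,h}]=E[f\,\dot\ell_b]\quad\text{for all }b\text{ and }h. \tag{21}$$

The function $f$ depends only on $(x_1,x_2)$. The disc $\mathbb D$ has area $\pi/\sigma^2$. By Plancherel's theorem and (19), the term of $f$ indexed by $T$ has norm at most $C\sigma\gamma^{-\kappa}2^{-N(T)/2}$ in $L^2(\mathbb R^2)$. The density of $(X_1,X_2)$ is at most $C$, because $e_1$ and $e_2$ are columns of $A$ and $r_j\le2\bar r_j$. Summing over $T$ gives

$$\big(E|f(X)|^2\big)^{1/2}\le C\sigma\gamma^{-\kappa}. \tag{22}$$

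*Step 3: correlation with the scores for $A$.* By (2), $E[f\,\dot\ell_b]$ is the average over $\xi\in\mathbb D$ of

$$\sum_{j=1}^k\sum_T\mu_T\,\big((u_T+\xi)^Tb_j\big)\,\lambda_j\big(a_j^T(u_T+\xi)\big). \tag{23}$$

These series converge absolutely, since the values of $\lambda_j$ are bounded by (18) and $|u_T|\le C\Omega N(T)^{k+2}$.

For inactive $j$, the last factor is the constant $\lambda_j(0)$. The inner sum then vanishes, because $\sum_T\mu_T(u_T+\xi)=0$.

For active $j$, put $b_j^\perp=w_{l(j)}^Tb_j$. On $U$, the linear form $u\mapsto u^Tb_j$ equals $b_j^\perp\,u^Tw_{l(j)}$ plus a multiple of $u^Ta_j$. The latter part contributes zero by (20). By (18), the inner sum in (23) is thus

$$b_j^\perp\sum_T\mu_T\,\big((u_T+\xi)^Tw_{l(j)}\big)\big(is_{jT^{l(j)}}-\sigma^2a_j^T\xi+o(1)\big).$$

Consider the three terms in the last factor. The term $\sigma^2a_j^T\xi$ does not depend on $T$, so it contributes zero. The $o(1)$ term contributes $o(\Omega)|b_j^\perp|$.

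Within $K_{j_0}$, the center $s_{jT^{l(j)}}$ is nonzero only if $j=j_0$ and $T$ is one of the two cells $T^\pm$ containing $F_{j_0}^*$. These cells differ only in their vertices $x^\pm$ of color $l(j_0)$, so

$$u_{T^+}-u_{T^-}=\Omega(t_{x^+}-t_{x^-})\,w_{l(j_0)}.$$

We conclude that, uniformly in $b$,

$$E[f\,\dot\ell_b]=i\,\Omega\,(t_{x^+}-t_{x^-})\,b_{j_0}^\perp+o(\Omega)\max_{j\text{ active}}|b_j^\perp|. \tag{24}$$

The numbers $t_{x^+}$ and $t_{x^-}$ are distinct and do not depend on $\sigma$ or $\Omega$.

*Step 4: the bound.* Given $b$, choose $j_0$ to maximize $|b_j^\perp|$ over the active sources. The vector $w_{l(1)}$ is proportional to $(-a_{21},a_{11},0,\dots,0)^T$, so $\dot\nu(b)$ is a fixed multiple of $b_1^\perp$. For large $\Omega$ and every $h$, equations (21), (22) and (24) and the Cauchy–Schwarz inequality give

$$|\dot\nu(b)|\le C|b_{j_0}^\perp|\le\frac C\Omega\big|E[f\,\dot\ell_{b,h}]\big|\le\frac{C\sigma}{\gamma^\kappa\Omega}\big(E\,\dot\ell_{b,h}^{\,2}\big)^{1/2}.$$

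Since $\delta=\gamma^\kappa\Omega$, this is (c). ■

## References

Allcock, D. & Gersten, S. (1999). A homological characterization of hyperbolic groups, *Invent. Math.* **135**: 723–742.

Amari, S. & Cardoso, J.-F. (1997). Blind source separation: semiparametric statistical approach, *IEEE Trans. Signal Processing* **45**: 2692–2700.

Begun, J., Hall, W., Huang, W.-M. & Wellner, J. (1983). Information and asymptotic efficiency in parametric-nonparametric models, *Ann. Statist.* **11**: 432–452.

Ben-Moshe, D. (2020). Identification of linear regressions with errors in all variables, arXiv:1404.1473.

Bickel, P., Klaassen, C., Ritov, Y. & Wellner, J. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*, Johns Hopkins University Press, Baltimore.

Bickel, P. & Ritov, Y. (1987). Efficient estimation in the errors in variables model, *Ann. Statist.* **15**: 513–540.

Bickel, P. & Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A* **50**: 381–393.

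Bonhomme, S. & Robin, J.-M. (2009). Consistent noisy independent component analysis, *J. Econometrics* **149**: 12–25.

Chen, A. & Bickel, P. (2003). Efficient independent component analysis (I), *Technical Report 634*, Department of Statistics, University of California, Berkeley.

Chen, A. & Bickel, P. (2006). Efficient independent component analysis, *Ann. Statist.* **34**: 2825–2855.

Eriksson, J. & Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models, *IEEE Signal Processing Letters* **11**: 601–604.

Evdokimov, K. & White, H. (2012). Some extensions of a lemma of Kotlarski, *Econometric Theory* **28**: 925–932.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems, *Ann. Statist.* **19**: 1257–1272.

Frankl, P. & Rödl, V. (2002). Extremal problems on set systems, *Random Structures & Algorithms* **20**: 131–164.

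Geary, R. (1942). Inherent relations between random variables, *Proc. Royal Irish Academy A* **47**: 63–76.

Kagan, A., Linnik, Y. & Rao, C. (1973). *Characterization Problems in Mathematical Statistics*, Wiley, New York.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution, *Pacific J. Math.* **20**: 69–76.

Pinkus, A. (2015). *Ridge Functions*, Cambridge University Press.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error, *Econometrica* **18**: 375–389.

Ritov, Y. & Bickel, P. (1990). Achieving information bounds in non and semiparametric models, *Ann. Statist.* **18**: 925–938.

Ruzsa, I. & Szemerédi, E. (1978). Triple systems with no six points carrying three triangles, *Colloq. Math. Soc. János Bolyai* **18**: 939–945.

Spiegelman, C. (1979). On estimating the slope of a straight line when both variables are subject to error, *Ann. Statist.* **7**: 201–206.

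Starck, V. (2025). Estimation of independent component analysis systems, arXiv:2511.04273.

Stein, C. (1956). Efficient nonparametric testing and estimation, *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**: 187–195.

van der Vaart, A. (1998). *Asymptotic Statistics*, Cambridge University Press.

Wang, K. & Seigal, A. (2024). Identifiability of overcomplete independent component analysis, arXiv:2401.14709.
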